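# Global ascent on the Bures–Wasserstein manifold: tight dimension-free complexity of distributionally robust optimization over Gaussian measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Wasserstein-penalized distributionally robust optimization (DRO) problem in which the adversary chooses the mean and covariance of a Gaussian measure. Existing guarantees for general losses require a penalty so large that the adversary's problem is concave. We show that concavity is unnecessary, and we determine the cost of giving it up.

Let $\kappa$ be the fluctuation of the loss divided by the penalty for moving one standard deviation. For any loss with a bounded eighth moment on a ball inside the injectivity radius, we find a *global* maximizer to accuracy $\varepsilon$ with
$$(\kappa\log(1/\varepsilon))^{\mathcal O(\kappa^2)}$$
evaluations of the risk and its gradient, whatever the data dimension $n$. An unconditional lower bound shows that the exponent $\kappa^2$ is optimal. With evaluations of the loss alone, the running time is $2^{\mathcal O(\kappa^2\log\kappa)}\mathrm{poly}(n/\varepsilon)$, while $2^{o(\kappa^2)}\mathrm{poly}(n/\varepsilon)$ is impossible under the exponential time hypothesis. For general losses the result fails at the injectivity radius. For Lipschitz, weakly convex losses it extends to the whole manifold. As a consequence, we solve the min–max problem at every penalty for losses convex in the model, and reach mixed basin saddle points under a Łojasiewicz condition.

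## 1 Introduction & motivation

DRO trains a model $w\in\mathbb R^d$ against the worst data distribution near a reference measure. Dixit, Upadrashta and Cloninger [9] take a Gaussian reference $\mathbb P^*=\mathcal N(\mu^*,\Lambda^*)$ on $\mathbb R^n$ and let the adversary choose another Gaussian. With $d_{BW}$ the Bures–Wasserstein (BW) distance, the problem is
$$
\min_{w}\max_{\mathbb P\in\mathcal P_r}\ \mathcal L(\mathbb P;w):=\mathbb E_{\mathbb P}[\ell(w;z)]-\lambda\big(\|\mu-\mu^*\|^2+d_{BW}^2(\Lambda,\Lambda^*)\big),\tag{1}
$$
$$
\mathcal P_r:=\{\mathbb P=\mathcal N(\mu,\Lambda):\ \|\mu-\mu^*\|\le r,\ d_{BW}(\Lambda,\Lambda^*)\le r\}.
$$
Our $\lambda$ is their $1/\epsilon$. Let $\sigma^2$ be the smallest eigenvalue of $\Lambda^*$. Then $\sigma$ is the injectivity radius of the BW manifold at $\Lambda^*$.

For $r<\sigma$, it is shown in [9] that $\mathcal L$ is geodesically strongly concave once $\lambda$ exceeds a threshold growing polynomially in $n$. The convergence theory there rests on this fact. In that regime, however, the worst-case measure approaches the reference as $n$ grows. A penalty that permits shifts of about one standard deviation generally makes the inner problem nonconcave, in $n(n+3)/2$ variables. We ask how hard that problem is.

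The answer is governed by the dimensionless number
$$\kappa:=\frac{B}{\lambda\sigma^2},$$
where $B$ bounds the centered eighth moment of the loss. The problem behaves like the maximization of an analytic function of $\Theta(\kappa^2)$ variables.

### 1.1 Our contributions

- **Global maximization at every penalty.** Theorem 2 solves the inner problem in (1) with $(\kappa\log(1/\varepsilon))^{\mathcal O(\kappa^2)}$ first-order oracle calls. The loss need not be continuous in the data. For each fixed $\kappa$, the count is independent of $n$ and polylogarithmic in $1/\varepsilon$, and sampling turns the method into a fully polynomial approximation scheme. Corollary 1 removes the radius constraint for Lipschitz, weakly convex losses.

- **Matching lower bounds.** Theorem 3 shows that $(\kappa\log(1/\varepsilon))^{\Omega(\kappa^2)}$ calls are necessary at high accuracy. It also shows that the running time is optimal up to a factor $\log\kappa$ in the exponent, under the exponential time hypothesis. Polynomial time is therefore possible for $\kappa^2\lesssim\log n/\log\log n$ and, under that hypothesis, impossible for $\kappa^2\gg\log n$.

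- **The min–max problem.** Below the concavity threshold a basin saddle point in the sense of [9] need not exist. Theorem 4 finds a global solution for convex models, and a mixed basin saddle point under a Łojasiewicz condition on mixtures. It makes no assumption on the drift of critical sets.

The upper bound has three steps. First, the gradient of the risk is the average of one fixed vector field with dimension-free moments. A minibatch of size $\mathcal O(\kappa^2)$ drawn around the reference therefore locates the global maximizer to constant accuracy with probability $e^{-\mathcal O(\kappa^2)}$. Second, near the maximizer all gradients are close to one subspace of dimension $\mathcal O(\kappa^2)$, and the penalty makes the optimality equation a contraction on the complement. This reduction is exact, so its dimension does not depend on $\varepsilon$. Third, the reduced problem is analytic and can be replaced by a polynomial problem of logarithmic degree.

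**Relation to existing frameworks.** The large-penalty approach goes back to Sinha, Namkoong and Duchi [14]. Cheng et al. [7] allow any penalty for unrestricted adversaries and obtain stationary points under Polyak–Łojasiewicz or interaction conditions. Quadratic losses can be handled exactly [12], and our response map (5) is essentially the worst-case formula for such losses.

Gradients of Gaussian-smoothed functions are known to be approximately low dimensional. De, Mossel and Neeman [8] exploit this by principal component analysis, and a related notion of gradient complexity appears in [6]. The closest global optimization results we know come from quantum learning. Bakshi et al. [4] and Arulandu et al. [3] maximize overlaps with product states and Gaussian states, respectively, through low-dimensional search. The searched dimension in these works grows as the accuracy improves, and [4] proves NP-hardness at inverse-polynomial accuracy. The same obstruction occurs in (1) when $\lambda=0$. We show that any fixed $\kappa$ removes it.

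Our other tools are classical: Maurey's sampling argument, Lyapunov–Schmidt reduction as in [1], search over a few nonconcave directions as in [16], and the adaptive sensing argument of [2]. The outer loop in Section 4 is the standard prox-linear method [10].

### 1.2 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ the operator norm. The space of real symmetric matrices is $\mathbb S^n$. For $x$ in a Euclidean space, $\mathbb D_\rho(x)$ is the open ball of radius $\rho$ in the complexified space. Constants in $\mathcal O(\cdot)$ are absolute unless stated otherwise. In the abstract and introduction they may depend on $r/\sigma$. Upper bounds on time count real arithmetic operations, with Gaussian sampling and matrix decompositions charged at polynomial cost.

## 2 Generalized ascent problem and complexity analysis

### 2.1 Problem formulation

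Let $E=E_1\oplus E_2$ be a Euclidean space, and write $s\circ u=(s_1u_1,s_2u_2)$ for $s\in\mathbb C^2$. Let $G$ be an unknown function on a subset of $E$. Let $\Theta$ (with values in $E$) and $q_1,q_2$ (real valued) be known functions on a subset of $E$. For $\kappa\ge2$ consider
$$
\max\ J(u):=G(\Theta(u))-\frac{q_1(u)+q_2(u)}{\kappa}\qquad\text{subject to } q_1(u),\,q_2(u)\le R^2 .
$$
Fix a feasible point $u^\sharp$, which in our application is a global maximizer. Put $\theta^\sharp=\Theta(u^\sharp)$ and $p^\sharp=\kappa\nabla G(\theta^\sharp)$. We assume the following for a known $K\ge2$.

**C1. (Response equation)** We have $u^\sharp=s^\sharp\circ p^\sharp$ for some $s^\sharp\in[0,1]^2$.

**C2. (Analytic response)** The maps $\Theta,q_1,q_2$ extend holomorphically to $\mathbb D_{1/K}(u^\sharp)$. There, $\|\Theta(u)-\theta^\sharp\|\le K\|u-u^\sharp\|$ and $|q_i(u)|\le K$.

**C3. (Gradients are averages)** There are a measurable map $\Xi:\mathbb R^n\to E$ and a continuous function $g_\theta(z)$, holomorphic in $\theta\in\mathbb D_{1/K}(\theta^\sharp)$. For real $\theta$, $g_\theta$ is a positive probability density. For complex $\theta$ and real $\theta'$ in this ball,
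$$
\nabla G(\theta')=\int\Xi\, g_{\theta'},\qquad \int\frac{|g_\theta|^2}{g_{\theta'}}\le2,\qquad \int\|\Xi\|^8g_{\theta^\sharp}\le K^8 .
$$

**C4. (Reference density)** A known density $g_{\rm ref}$ satisfies $\mathrm{KL}(g_{\theta^\sharp}\|g_{\rm ref})\le K$.

An oracle call returns either $(G(\theta),\nabla G(\theta))$ or $\Xi(z)$. Evaluating $\Theta,q_i$ and sampling the densities are assumed to cost $\mathrm{poly}(\dim E)$. Note that **C3** gives $\|p^\sharp\|\le K\kappa$.

### 2.2 The search iteration

Set
$$\delta=\frac1{64K^2},\qquad k=\Big\lceil\Big(\frac{10K\kappa}{\delta}\Big)^2\Big\rceil .$$
Let $D$ be the least positive integer with $(D+1)^{k+2}2^{-D}\le\varepsilon/(48K)$.

**Algorithm 1 (one trial).**

1. *Landing.* Draw $z_1,\dots,z_k$ from $g_{\rm ref}$, and $s$ uniformly from $[0,1]^2$. Put $\theta_0=\Theta\big(s\circ\frac\kappa k\sum_i\Xi(z_i)\big)$.

2. *Subspace.* Draw $k^2$ new points $z_i$ from $g_{\theta_0}$. Let $V$ be spanned by $k$ leading left singular vectors of the matrix with columns $\Xi(z_i)$, or let $V=E$ if $\dim E\le k$. Write $\Pi,\Pi^\perp$ for the projections onto $V,V^\perp$. Using an orthonormal basis of $V$, identify $V\times\mathbb R^2$ with $\mathbb R^{k'}$.

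3. *Reduction.* For $\omega=(y,t)\in V\times\mathbb R^2$, put $s=t/(K\kappa)$ and $u(\omega)=s\circ(y+x)$, where $x$ is the limit of
$$x\leftarrow\kappa\,\Pi^\perp\nabla G\big(\Theta(s\circ(y+x))\big)\tag{2}$$
started at $0$. Whenever $u(\omega)$ is needed, approximate it by $D$ steps of (2).

4. *Interpolation.* Draw $\omega_0$ uniformly from $[-2K\kappa,2K\kappa]^{k'}$, and let $\mathcal Q=\omega_0+[-\delta/\sqrt{k'},\delta/\sqrt{k'}]^{k'}$. Interpolate $\varphi_0=J(u(\cdot))$ and $\varphi_i=q_i(u(\cdot))$ on the Chebyshev grid of $\mathcal Q$ with $D+1$ nodes per axis. Call the interpolants $\hat\varphi_0,\hat\varphi_1,\hat\varphi_2$.

5. *Maximization.* Approximately maximize $\hat\varphi_0$ over $\mathcal Q$ subject to $\hat\varphi_1,\hat\varphi_2\le R^2+\varepsilon/8$, as specified in Appendix A.4. Return $u(\hat\omega)$ for the point $\hat\omega$ found.

A trial is abandoned if a step is undefined. The oracle may answer arbitrarily where $G$ is undefined.

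### 2.3 Technical results

The next three lemmas assume **C1–C4**.

**Lemma 1 (Landing).** *With probability at least $\frac14e^{-2kK}(\delta/(K\kappa))^2$, we have $\theta_0\in\mathbb D_{1/K}(\theta^\sharp)$.*

**Lemma 2 (A common subspace).** *The functions $G$ and $\nabla G$ extend holomorphically to $\mathbb D_{1/K}(\theta^\sharp)$, with $\|\nabla G\|\le2K$. If $\theta_0$ lies in this ball, then with probability at least $1/2$,*
$$\kappa\|\Pi^\perp\nabla G(\theta)\|\le\delta/2\qquad\text{for all }\theta\in\mathbb D_{1/K}(\theta^\sharp).\tag{3}$$

**Lemma 3 (Exact reduction).** *Assume (3), and put $\omega^\sharp=(\Pi p^\sharp,K\kappa s^\sharp)$. For $\omega\in\mathbb D_{4\delta}(\omega^\sharp)$, the map (2) is a $\frac12$-contraction of the ball $\|x\|\le\delta$ in the complexification of $V^\perp$. On that ball, $s\circ(y+x)\in\mathbb D_{16\delta}(u^\sharp)$. The map $u(\cdot)$ is holomorphic, and $u(\omega^\sharp)=u^\sharp$.*

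### 2.4 Main theorem

**Theorem 1.** *Assume **C1–C4** and let $\varepsilon\in(0,\frac13]$. There is*
$$N=(\kappa\log(1/\varepsilon))^{\mathcal O(K^7\kappa^2)}$$
*with the following property. Independent trials of Algorithm 1, using at most $N$ oracle calls and $\mathrm{poly}(\dim E)\,N$ operations in total, produce a list that with probability at least $0.9$ contains a point $\hat u$ with*
$$J(\hat u)\ge J(u^\sharp)-\varepsilon,\qquad q_i(\hat u)\le R^2+\varepsilon,\qquad \|\Theta(\hat u)-\theta^\sharp\|\le\frac1{4K}.$$
*The same holds for a noisy oracle that uses fresh randomness at each call, provided its mean square error is at most $\varepsilon^2/N^4$ for each real $\theta\in\mathbb D_{1/K}(\theta^\sharp)$. For $\Xi(z)$, this error is averaged over $z\sim g_\theta$.*

Appendix A proves the three lemmas and the theorem.

## 3 Special case: DRO over Gaussian measures

In this section $w$ is fixed and omitted. An *oracle call* returns the risk $\mathbb E_{\mathbb P}\ell$ and its gradient in $(\mu,\Lambda)$ at a nondegenerate Gaussian of our choice, which may lie outside $\mathcal P_r$. The Euclidean and BW gradients determine each other. When $r\ge\sigma$, we include degenerate Gaussians in $\mathcal P_r$.

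### 3.1 Assumptions

**A1. (Bounded moments)** The loss is Borel measurable, and $\|\ell-\mathbb E_{\mathbb P}\ell\|_{L^8(\mathbb P)}\le B$ for all $\mathbb P\in\mathcal P_r$.

**A2. (Nondegenerate maximizer)** For a known $\gamma\in(0,1]$, some maximizer of $\mathcal L$ on $\mathcal P_r$ has $\Lambda\succeq\gamma^2\Lambda^*$.

By enlarging $B$ we may assume $\kappa\ge2$. The next lemma shows that **A2** is automatic in the setting of [9].

**Lemma 4.**

*(a) Let $r\le(1-\gamma)\sigma$. Then **A1** implies **A2**. Moreover, **A1** holds with $B=c_\gamma\|\ell\|_{L^{32}(\mathbb P^*)}$, where $c_\gamma$ depends only on $\gamma$.*

*(b) Let $\ell$ be $L$-Lipschitz with $\ell+\frac H2\|\cdot\|^2$ convex, where $H\ge0$. Let $\chi$ be the condition number of $\Lambda^*$, and set $r=L/\lambda$. Then the maximum of $\mathcal L$ over all Gaussians is attained in $\mathcal P_r$. Also, **A1–A2** hold with $B=\mathcal O(L(\sigma\sqrt\chi+r))$ and $\gamma^{-1}=\chi(1+H/(2\lambda))$.*

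### 3.2 The response map

Let $\Sigma=(\Lambda^*)^{1/2}$, $W=\sigma^2(\Lambda^*)^{-1}\preceq I$ and $R=r/\sigma$. We use the whitened coordinates $\mu=\mu^*+\Sigma m$ and $\Lambda=\Sigma C\Sigma$. For $\theta=(m,C)\in E=\mathbb R^n\oplus\mathbb S^n$, define $G(\theta)=B^{-1}\mathbb E_{\mathcal N(\mu,\Lambda)}\ell$.

We use the formula $d_{BW}(\Lambda,\Lambda^*)=\min\{\|X-\Sigma\|:XX^T=\Lambda\}$ from [5, Theorem 1]. It shows that $\max_{\mathcal P_r}\mathcal L/B$ is the maximum of
$$
F(a)=G\big(W^{1/2}a_1,\ AA^T\big)-\frac{\|a_1\|^2+\|a_2\|^2}{\kappa},\qquad A=I+W^{1/2}a_2,\tag{4}
$$
over $a_1\in\mathbb R^n$ and $a_2\in\mathbb R^{n\times n}$ with $\|a_i\|\le R$. Every such $a$ describes a Gaussian in $\mathcal P_r$ with $\mathcal L/B\ge F(a)$.

For $u=(u_1,u_2)\in E$ put $A(u)=(I-Wu_2)^{-1}$ and
$$
\Theta(u)=\big(\tfrac12Wu_1,\ A(u)A(u)^T\big),\qquad \alpha(u)=\big(\tfrac12W^{1/2}u_1,\ W^{1/2}u_2A(u)\big).\tag{5}
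$$
Let $q_i(u)$ be the sum of the squares of the entries of $\alpha_i(u)$. Since $I+W^{1/2}\alpha_2(u)=A(u)$, we have $J(u)=F(\alpha(u))$.

Finally, set $\tau=\gamma^2/2$ and
$$
\Xi(z)=\nabla G(z,\tau I),\qquad g_{(m,C)}=\mathcal N(m,C-\tau I),\qquad g_{\rm ref}=\mathcal N(0,(1-\tau)I).
$$
Thus one oracle call gives $\Xi(z)$.

**Lemma 5.** *Under **A1–A2**, there is $u^\sharp$ such that $\alpha(u^\sharp)$ maximizes (4) and **C1–C4** hold with $K=\mathrm{poly}(1+R,1/\gamma)$.*

**Remark 1.** The linear coordinates $(m,C)$ matter. Already for $\ell=z_1^2$, the BW Hessian of the risk at $\mathcal N(0,I)$ has at least $n$ eigenvalues of order one. So the low-dimensional structure is not visible in the Riemannian Hessian.

### 3.3 Global maximization

**Theorem 2.** *Assume **A1–A2**, $\kappa\ge2$ and $\varepsilon\in(0,\frac13]$. There are $K_0=\mathrm{poly}(1+r/\sigma,1/\gamma)$ and a randomized algorithm that, with probability at least $2/3$, returns $\hat{\mathbb P}\in\mathcal P_r$ with*
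$$\mathcal L(\hat{\mathbb P})\ge\max_{\mathcal P_r}\mathcal L-\varepsilon B .\tag{6}$$
*It uses at most*
$$N=(\kappa\log(1/\varepsilon))^{K_0\kappa^2}$$
*oracle calls and $\mathrm{poly}(n)\,N$ operations. Without the oracle, the same guarantee is achieved with $\kappa^{K_0\kappa^2}\mathrm{poly}(n/\varepsilon)$ evaluations of $\ell$ and operations. The degrees of all these polynomials are absolute constants.*

For $r\le\sigma/2$, only **A1** is needed and $K_0$ is absolute. In particular, $K_0$ does not depend on the conditioning of $\Lambda^*$. Combining Theorem 2 with Lemma 4(b) gives the following.

**Corollary 1.** *Let $\ell$ be as in Lemma 4(b), and let $\lambda>0$ be arbitrary. Then $\mathcal L$ can be maximized over all Gaussians to accuracy $\varepsilon B$ with $(2\log(1/\varepsilon))^{K_1}$ oracle calls, where $K_1$ is polynomial in $L/(\lambda\sigma)$, $H/\lambda$ and $\chi$.*

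Appendix B proves Lemmas 4 and 5 and Theorem 2.

### 3.4 Lower bounds

The randomized exponential time hypothesis (ETH, see [11]) asserts that no bounded-error algorithm solves 3-SAT with $k$ variables in time $2^{o(k)}$.

**Theorem 3.** *Let $\mathbb P^*=\mathcal N(0,I)$, so that $\sigma=1$. There are absolute constants $c,\kappa_0>0$ for which the following hold.*

*(a) Let $r=\frac12$, $\kappa\ge\kappa_0$, $n\ge\kappa^2$ and $\log(1/\varepsilon)\ge\kappa^8$. Suppose an algorithm achieves (6) with probability at least $2/3$ for every polynomial loss satisfying **A1**. Then it needs at least $(\kappa\log(1/\varepsilon))^{c\kappa^2}$ oracle calls in the worst case.*

*(b) Let $r=\frac12$. Under the randomized ETH, no algorithm achieves (6) in time $2^{o(\kappa^2)}\mathrm{poly}(n/\varepsilon)$, even for explicitly given polynomials of degree six. For $\lambda=0$, achieving (6) with $\varepsilon=1/\mathrm{poly}(n)$ is NP-hard.*

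*(c) Let $r=1$, $n=1$, $B=1$, $\kappa=40$ and $\varepsilon=\frac1{20}$. No finite number of oracle calls suffices for all bounded step losses satisfying **A1**.*

Appendix C contains the proof.

**Remark 2.** Parts (a) and (b) match Theorem 2. Part (b) also separates the two formulations compared in [9]: the constrained problem is NP-hard at a fixed radius, while the penalized problem has a fully polynomial approximation scheme at every fixed $\kappa$. Part (c) shows that the injectivity radius is the exact limit under moment assumptions alone.

## 4 Alternating global ascent and model descent

Throughout this section, $r\le(1-\gamma)\sigma$ and $\Phi(w)=\max_{\mathcal P_r}\mathcal L(\cdot\,;w)$. We assume that $\nabla_w\mathcal L(\mathbb P;w)$ can also be evaluated. An *inner solve* is an application of Theorem 2 with the exact oracle. We repeat each solve logarithmically many times and keep the best answer, so that all solves succeed with probability at least $2/3$. The statements below hold on that event.

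Pure saddle points can fail to exist. Take $\ell=(w-z)^2$, $\mathbb P^*=\mathcal N(0,1)$ and $\lambda<1$. The model's best response is $w=\mu$. The adversary's best response has $|\mu|=r$ and $\mu w\le0$. These conditions are incompatible.

We therefore allow mixtures $\pi$ over $\mathcal P_r$, with $\mathcal L(\pi;w)=\int\mathcal L(\mathbb P;w)\,d\pi(\mathbb P)$. Fix $w_0$, and let the basin $U$ be the connected component of $\{\Phi\le\Phi(w_0)\}$ containing $w_0$.

**Definition 1.** A pair $(w,\pi)$ with $w\in U$ is a *mixed basin saddle point with gap $\varepsilon$* if $\Phi(w)-\inf_U\mathcal L(\pi;\cdot)\le\varepsilon$.

This implies $\Phi(w)\le\inf_U\Phi+\varepsilon$.

### 4.1 Loss landscape assumptions

**A1′. (Smoothness and moments)** For each $\mathbb P\in\mathcal P_r$, the gradient $\nabla_w\mathcal L(\mathbb P;w)=\mathbb E_{\mathbb P}\nabla_w\ell(w;z)$ is $L$-Lipschitz in $w$. For $w\in U$, **A1** holds with constant $B_0$, and $\|\nabla_w\ell(w;\cdot)\|_{L^8(\mathbb P)}\le B_1$ on $\mathcal P_r$. Also $\inf_U\Phi>-\infty$.

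**A2′. (Łojasiewicz condition for mixtures)** There are $\beta\in(1,2]$ and $C_\beta>0$ such that, for all $w\in U$ and all mixtures $\pi$,
$$\|\nabla_w\mathcal L(\pi;w)\|^\beta\ge C_\beta\big(\mathcal L(\pi;w)-\inf_U\mathcal L(\pi;\cdot)\big).$$

The corresponding condition in [9] concerns single Gaussians, so **A2′** asks for more. It holds in the example above, and for every loss that is uniformly strongly convex in $w$.

**Algorithm 2 (tolerance $\eta$).** At the current model $w$, form the convex function
$$M_w(v)=\max_{\mathbb P\in\mathcal P_r}\big[\mathcal L(\mathbb P;w)+\langle\nabla_w\mathcal L(\mathbb P;w),v\rangle\big]+\tfrac L2\|v\|^2.$$
Evaluating it is an inner solve for the loss $\ell+\langle\nabla_w\ell,v\rangle$. Find an $\eta$-minimizer $v$ with $\|v\|\le B_1/L$. Estimate $\Phi(w)$ and $M_w(v)$ to within $\eta$ each. If the estimate of $\Phi(w)-M_w(v)$ exceeds $4\eta$, replace $w$ by $w+v$ and repeat. Otherwise return $w$.

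### 4.2 Convergence rates

**Theorem 4.** *Let $\lambda>0$ be arbitrary.*

*(a) Suppose that on a ball $\mathcal W\subset\mathbb R^d$, each $\mathcal L(\mathbb P;\cdot)$ is convex, **A1** holds uniformly, and $\Phi$ has oscillation at most $\Omega$. Then $\mathcal O(d^2\log(2+\Omega/(\varepsilon B)))$ inner solves give $w$ with $\Phi(w)\le\min_{\mathcal W}\Phi+2\varepsilon B$.*

*(b) Under **A1′**, put $B=B_0+2B_1^2/L$. Each iteration of Algorithm 2 costs $\mathcal O(d^2\log(2+B/\eta))$ inner solves. After at most $(\Phi(w_0)-\inf_U\Phi)/(2\eta)$ updates, it returns $w\in U$ for which some mixture $\pi$ satisfies*
$$\Phi(w)-\mathcal L(\pi;w)+\tfrac1{2L}\|\nabla_w\mathcal L(\pi;w)\|^2\le7\eta .$$

*(c) If **A2′** also holds, then $(w,\pi)$ is a mixed basin saddle point with gap $7\eta+(14L\eta)^{\beta/2}/C_\beta$. As $\eta\to0$, the number of updates is $\mathcal O(\log(1/\eta))$ for $\beta=2$ and $\mathcal O(\eta^{-(2-\beta)/2})$ for $\beta<2$. The constants depend only on $L$, $\beta$, $C_\beta$ and $\Phi(w_0)-\inf_U\Phi$.*

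Appendix D contains the proof.

## 5 Conclusion & future work

The adversary's problem in penalized Gaussian DRO remains tractable after concavity is lost. Its high-accuracy oracle complexity is $(\kappa\log(1/\varepsilon))^{\Theta(\kappa^2)}$ in every dimension $n\ge\kappa^2$.

Our constants are large, so Algorithm 1 establishes a complexity bound and is not intended as a practical solver. Two questions remain open. One is whether the factor $\log\kappa$ in the exponent of the running time can be removed. The other is the oracle complexity at moderate accuracy, where Theorem 3(a) does not apply.

## A Proofs for Section 2

We treat exact and noisy oracles together. Call an answer *accurate* if its error is at most $\eta=\varepsilon/N$. We will choose $N$ larger than the number of calls and large enough that
$$N\ge10,\qquad \kappa\eta\le\frac\delta2,\qquad \eta\le\frac K{4\sqrt k},\qquad 33K^3\kappa\eta\,(D+1)^{k+2}\le\frac\varepsilon{16}.\tag{7}$$
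By Markov's inequality, a call covered by the noise hypothesis is inaccurate with probability at most $N^{-2}$. Hence any $N$ such calls are all accurate with probability at least $0.9$.

### A.1 Proof of Lemma 1

Suppose first that the $z_i$ are drawn from $g_{\theta^\sharp}$. By **C3**,
$$\mathbb E\Big\|\frac\kappa k\sum_i\Xi(z_i)-p^\sharp\Big\|^2\le\frac{\kappa^2K^2}{k}\le\frac{\delta^2}{100}.$$
Allowing for oracle errors, the computed average $\hat p$ satisfies $\|\hat p-p^\sharp\|\le2\delta$ with probability at least $1/2$.

For probability measures $P,Q$ and any event $\mathcal E$, the data processing inequality gives
$$\mathrm{KL}(Q\|P)\ge Q(\mathcal E)\log\frac1{P(\mathcal E)}-\log2 .$$
Apply this to the joint laws of the samples and answers under $g_{\theta^\sharp}$ and under $g_{\rm ref}$. Their divergence is at most $kK$ by **C4**. So the same event has probability at least $\frac14e^{-2kK}$ in the actual algorithm.

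Independently, $\max_i|s_i-s_i^\sharp|\le\delta/(K\kappa)$ with probability at least $(\delta/(K\kappa))^2$. When both events occur, **C1** gives $\|s\circ\hat p-u^\sharp\|\le3\delta$. Then **C2** gives $\|\theta_0-\theta^\sharp\|\le3K\delta<1/K$. ∎

### A.2 Proof of Lemma 2

By Cauchy–Schwarz and **C3**, the map $\theta\mapsto\int\Xi g_\theta$ is bounded by $\sqrt2K$ on the ball. By the same inequality, it is the uniform limit of the integrals over $\{\|z\|\le j\}$, so it is holomorphic. It extends $\nabla G$, and integration along segments from $\theta^\sharp$ extends $G$.

The bound (3) is trivial if $V=E$. Otherwise, let $M=\int\Xi\Xi^Tg_{\theta_0}$. Cauchy–Schwarz gives $\int\|\Xi\|^4g_{\theta_0}\le\sqrt2K^4$, and hence $\operatorname{tr}M\le2K^2$.

Let $Y$ be the matrix with the $k^2$ columns $\Xi(z_i)/k$. Then $\mathbb E\|YY^T-M\|^2\le2K^4/k^2$. With probability at least $1/2$, all answers are accurate and $\|YY^T-M\|\le3K^2/k$.

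On this event, the $(k+1)$-st singular value of $Y$ is at most $\sqrt{5K^2/k}$. The computed matrix is within $\eta$ of $Y$ in operator norm. Therefore each unit $v\in V^\perp$ satisfies
$$\|Y^Tv\|\le\sqrt{5K^2/k}+2\eta\le\frac{3K}{\sqrt k},\qquad\text{and so}\qquad v^TMv\le\frac{12K^2}k .$$
Splitting into real and imaginary parts extends the last bound to complex unit vectors. For such $v$ and every $\theta$ in the complex ball,
$$|\langle v,\nabla G(\theta)\rangle|^2\le\int|\langle v,\Xi\rangle|^2g_{\theta_0}\cdot\int\frac{|g_\theta|^2}{g_{\theta_0}}\le\frac{24K^2}k\le\Big(\frac\delta{2\kappa}\Big)^2 .$$
This proves (3). ∎

### A.3 Proof of Lemma 3

By **C2** and (3), the map $h(u)=\kappa\Pi^\perp\nabla G(\Theta(u))$ is holomorphic and bounded by $\delta/2$ on $\mathbb D_{32\delta}(u^\sharp)$. By Cauchy's estimate, it is $\frac1{32}$-Lipschitz on $\mathbb D_{16\delta}(u^\sharp)$.

Let $\omega\in\mathbb D_{4\delta}(\omega^\sharp)$ and $\|x\|\le\delta$. Then $|s_i|\le2$. Since $\|\Pi^\perp p^\sharp\|\le\delta/2$,
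$$\|s\circ(y+x)-u^\sharp\|\le2\|y+x-p^\sharp\|+\|(s-s^\sharp)\circ p^\sharp\|<12\delta+4\delta .$$
So (2) maps the ball $\|x\|\le\delta$ into the ball of radius $\delta/2$, with Lipschitz constant at most $1/16$.

The iterates are holomorphic in $\omega$ and converge uniformly, so their limit is holomorphic. At $\omega^\sharp$, the point $x=\Pi^\perp p^\sharp$ is fixed, by **C1**. Uniqueness of the fixed point gives $u(\omega^\sharp)=u^\sharp$. ∎

### A.4 Proof of Theorem 1

We use two classical facts.

- Interpolation at $D+1$ Chebyshev points has Lebesgue constant at most $1+\frac2\pi\log(D+1)\le D+1$ [15, Theorem 15.2].
- Feasibility of $j$ polynomial inequalities of degree at most $\Delta$ in $k'$ real variables can be decided with $(j\Delta)^{\mathcal O(k')}$ arithmetic operations and comparisons [13].

**Success of one trial.** Condition on the events of Lemmas 1 and 2. Every coordinate of $\omega^\sharp$ has modulus at most $K\kappa$. Hence $\omega^\sharp\in\mathcal Q$ with probability $(\delta/(2K\kappa\sqrt{k'}))^{k'}$. Condition on this event too. Then $\mathbb D_{3\delta}(\omega_0)\subset\mathbb D_{4\delta}(\omega^\sharp)$.

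As long as the answers are accurate, the computed iterates of (2) have norm at most $\delta/2+\kappa\eta\le\delta$. The queries then stay in $\mathbb D_{1/K}(\theta^\sharp)$. So all remaining answers are accurate with probability at least $0.9$, and we assume they are. Each computed value of $u(\omega)$ then lies in $\mathbb D_{16\delta}(u^\sharp)$ and has error at most $2(2^{-D}\delta+2\kappa\eta)$.

**Interpolation error.** The functions $J-G(\theta^\sharp)$, $q_1$ and $q_2$ are bounded by $2K$ on $\mathbb D_{32\delta}(u^\sharp)$. They are therefore $8K^3$-Lipschitz on $\mathbb D_{16\delta}(u^\sharp)$. So each node value has error at most $K2^{-D}+33K^3\kappa\eta$.

The cube $\mathcal Q$ lies within distance $\delta$ of $\omega_0$. Apply Cauchy's estimate on complex lines through $\omega_0$. The degree-$D$ Taylor polynomial of each $\varphi_i$ then has error at most $2K\sum_{j>D}3^{-j}\le K2^{-D}$ on $\mathcal Q$.

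Tensor interpolation reproduces this polynomial and has norm at most $(D+1)^{k'}$. By (7) and the choice of $D$,
$$\sup_{\mathcal Q}|\hat\varphi_i-\varphi_i|\le(D+1)^{k'}\big(3K2^{-D}+33K^3\kappa\eta\big)\le\frac\varepsilon8,\qquad i=0,1,2 .$$
In particular, $\omega^\sharp$ is feasible in Step 5.

**Step 5.** Use the decision procedure to bisect, first on the value of $\hat\varphi_0$ and then on each coordinate. The first bisection starts from the interval of radius $5K$ around a node value. After $\mathcal O(k'\log(k'K/\varepsilon))$ decisions, we obtain $\hat\omega\in\mathcal Q$ within $\varepsilon\delta/(16K)$ of a feasible point that is $\varepsilon/8$-optimal.

By Cauchy's estimate, each $\varphi_i$ is $(2K/\delta)$-Lipschitz on $\mathcal Q$. Therefore
$$\varphi_0(\hat\omega)\ge J(u^\sharp)-\frac\varepsilon2,\qquad \varphi_1(\hat\omega),\ \varphi_2(\hat\omega)\le R^2+\frac{3\varepsilon}8 .$$
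Replacing $u(\hat\omega)$ by its computed value $\hat u$ costs at most $\varepsilon/8$ more. Also $\|\Theta(\hat u)-\theta^\sharp\|\le16K\delta=1/(4K)$.

**Cost.** We have $k=\mathcal O(K^6\kappa^2)$. Multiplying the probabilities above, one trial succeeds with probability at least $p=\kappa^{-\mathcal O(K^7\kappa^2)}$. So $\lceil3/p\rceil$ trials suffice.

The inequality $x^j\le(4j)^je^{x/4}$ gives $D=\mathcal O(k\log k+\log(K/\varepsilon))$. One trial uses $\mathcal O(k^2+(D+1)^{k+3})$ calls and $\mathrm{poly}(\dim E)(kD)^{\mathcal O(k)}$ operations. Hence an $N$ of the stated size covers all trials and satisfies (7). ∎

## B Proofs for Sections 3.1–3.3

We use a standard fact about exponential families. If $\ell$ is square integrable under a nondegenerate Gaussian, then it is integrable under all nearby Gaussians. The risk is smooth there and may be differentiated under the integral sign.

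### B.1 Proof of Lemma 4

(a) By (4), every member of $\mathcal P_r$ has $\|m\|\le1$ and $C=AA^T$ with $\|A-I\|\le1-\gamma$. Thus the eigenvalues $c_i$ of $C$ lie in $[\gamma^2,(2-\gamma)^2]$, and $\|C-I\|\le3$. Under **A1**, $\mathcal L$ is continuous on the compact set $\mathcal P_r$. This gives **A2**.

In an eigenbasis of $C$, Gaussian integration gives
$$\mathbb E_{\mathbb P^*}\Big(\frac{d\mathbb P}{d\mathbb P^*}\Big)^{4/3}=\prod_ic_i^{-1/6}\Big(\frac{4-c_i}3\Big)^{-1/2}\exp\Big(\frac{2m_i^2}{3(4-c_i)}\Big).$$
The logarithm of the $i$-th factor vanishes to first order at $(m_i,c_i)=(0,1)$. It is therefore at most $c'_\gamma(m_i^2+(c_i-1)^2)$. So the product is bounded in terms of $\gamma$ alone. Hölder's inequality then bounds $\mathbb E_{\mathbb P}|\ell|^8$ by a multiple of $(\mathbb E_{\mathbb P^*}|\ell|^{32})^{1/4}$.

(b) The penalty equals $\lambda W_2^2(\mathbb P,\mathbb P^*)$, and the risk is $L$-Lipschitz for the Wasserstein distance $W_2$. So a maximizer $(\mu,\Lambda)$ over all, possibly degenerate, Gaussians exists and lies in $\mathcal P_r$. Every covariance in $\mathcal P_r$ has operator norm at most $(\sigma\sqrt\chi+r)^2$. Gaussian concentration then gives **A1**.

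Let $v$ be a unit eigenvector for the smallest eigenvalue $x^2$ of $\Sigma\Lambda\Sigma$, where $x\ge0$. Put $e=\Sigma^{-1}v$, and replace $\Lambda$ by $\Lambda+tee^T$ with $t>0$. By Jensen's inequality, the risk decreases by at most $Ht\|e\|^2/2$. The quantity
$$d_{BW}^2=\operatorname{tr}\big(\Lambda+\Lambda^*-2(\Sigma\Lambda\Sigma)^{1/2}\big)$$
changes by $t\|e\|^2-2(\sqrt{x^2+t}-x)$. Since $\|e\|\le1/\sigma$, optimality gives
$$\frac{2(\sqrt{x^2+t}-x)}t\le\frac{1+H/(2\lambda)}{\sigma^2}.$$
Letting $t\downarrow0$ yields $x\ge\sigma^2/(1+H/(2\lambda))$. Hence $\Lambda\succeq x^2(\Lambda^*)^{-1}\succeq\gamma^2\Lambda^*$. ∎

### B.2 Proof of Lemma 5

Let $a^\sharp$ be a maximizer of (4) that represents the Gaussian in **A2**. Let $A^\sharp$ and $\theta^\sharp=(m^\sharp,C^\sharp)$ be the associated matrix and parameter. Then
$$\|m^\sharp\|\le R,\qquad\|A^\sharp\|_{op}\le1+R,\qquad\|C^\sharp-I\|\le2R+R^2,\qquad C^\sharp\succeq\gamma^2I .$$

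**C1.** Write $\nabla G(\theta^\sharp)=(b,Z)$. The first-order conditions on the two balls give numbers $\lambda_i\ge1/\kappa$ with
$$W^{1/2}b=2\lambda_1a_1^\sharp,\qquad W^{1/2}ZA^\sharp=\lambda_2a_2^\sharp .$$
Put $u^\sharp=(b/\lambda_1,Z/\lambda_2)$ and $s_i^\sharp=1/(\kappa\lambda_i)\in(0,1]$. The second equation implies $A^\sharp-I=Wu_2^\sharp A^\sharp$, that is, $A^\sharp=A(u^\sharp)$. Hence $\alpha(u^\sharp)=a^\sharp$ and $\Theta(u^\sharp)=\theta^\sharp$, and **C1** holds.

**C2.** Let $u$ be complex with $\|u-u^\sharp\|\le1/(2(1+R))$, and put $\Delta=u_2-u_2^\sharp$. The Neumann series shows that $A(u)$ exists and $\|A(u)\|_{op}\le2(1+R)$. The resolvent identity gives
$$A(u)-A^\sharp=A^\sharp W\Delta A(u),\qquad\alpha_2(u)-a_2^\sharp=(W^{1/2}+a_2^\sharp W)\Delta A(u).$$
Since $\|W\|_{op}\le1$, both differences have Frobenius norm at most $2(1+R)^2\|\Delta\|$. So **C2** holds once $K$ exceeds a constant multiple of $(1+R)^3$.

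**C3, the ratio bound.** Define $g_\theta$ for complex $\theta$ by the Gaussian density formula, choosing the square root of the determinant by continuity. Take $K$ at least a large multiple of $\gamma^{-2}$. For real $\theta'$ in the ball, the covariance of $g_{\theta'}$ is then at least $\gamma^2I/4$.

A real affine change of variables turns $g_{\theta'}$ into $\mathcal N(0,I)$ and $g_\theta$ into $\mathcal N(m,(I+X)^{-1})$. Here $\|m\|,\|X\|=\mathcal O(1/(K\gamma^2))$. With $v=\operatorname{Re}((I+X)m)$, Gaussian integration gives
$$\int\frac{|g_\theta|^2}{g_{\theta'}}=\frac{|\det(I+X)|}{\det(I+2\operatorname{Re}X)^{1/2}}\exp\Big(2v^T(I+2\operatorname{Re}X)^{-1}v-\operatorname{Re}\,m^T(I+X)m\Big).$$
For $\|X\|\le\frac12$ we have $|\log\det(I+X)-\operatorname{tr}X|\le\|X\|^2$. The trace terms of the two determinants cancel. So the logarithm of the integral is $\mathcal O(\|m\|^2+\|X\|^2)$, which is at most $\log2$.

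**C3, the representation and moments.** Put $\tilde\ell(z)=\ell(\mu^*+\Sigma z)/B-G(\theta^\sharp)$. For $\zeta\sim\mathcal N(0,I)$, put $M_j(z)=\mathbb E|\tilde\ell(z+\sqrt\tau\zeta)|^j$. If $z\sim g_\theta$, then $z+\sqrt\tau\zeta\sim\mathcal N(m,C)$. By **A1** and the ratio bound, for real $\theta$ in the ball,
$$\int M_8\,g_{\theta^\sharp}\le1,\qquad\mathbb E_{\mathcal N(m,C)}|\tilde\ell|^4=\int M_4\,g_\theta\le\sqrt2 .\tag{8}$$
Each $M_8(z)$ is finite, because $\mathcal N(z,\tau I)$ has a bounded density with respect to $\mathcal N(m^\sharp,C^\sharp)$.

Differentiate the identity of densities
$$\mathcal N(m+h_1,C+h_2)=g_\theta*\mathcal N(h_1,\tau I+h_2)$$
at $h=0$, and integrate against $\tilde\ell$. This gives $\nabla G(\theta)=\int\Xi g_\theta$, where
$$\Xi(z)=\mathbb E\Big[\tilde\ell(z+\sqrt\tau\zeta)\Big(\frac\zeta{\sqrt\tau},\ \frac{\zeta\zeta^T-I}{2\tau}\Big)\Big].$$
The bounds (8) justify the use of Fubini's theorem.

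Let $S$ range over an orthonormal basis of $\mathbb S^n$. The variables $\zeta_i$ and $(\zeta^TS\zeta-\operatorname{tr}S)/\sqrt2$ are orthonormal. Bessel's inequality gives
$$\tau\|\Xi_1(z)\|^2+2\tau^2\|\Xi_2(z)\|^2\le M_2(z).$$
Thus $\|\Xi\|^8\le\tau^{-8}M_8$, and **C3** follows for $K\ge1/\tau$.

**C4.** The eigenvalues $x_i$ of $(C^\sharp-\tau I)/(1-\tau)$ are at least $\gamma^2/2$. Using $x-1-\log x\le(x-1)^2/x$ and $\tau\le\frac12$,
$$\mathrm{KL}(g_{\theta^\sharp}\|g_{\rm ref})=\frac{\|m^\sharp\|^2}{2(1-\tau)}+\frac12\sum_i(x_i-1-\log x_i)\le R^2+\frac{4(2R+R^2)^2}{\gamma^2}.\qquad∎$$

### B.3 Proof of Theorem 2

Take $K$ from Lemma 5, with $K\ge5+2R$. Apply Theorem 1 with accuracy $\varepsilon'=(\varepsilon/(8K^2))^2$. For each listed point $u$, project the two blocks of $\alpha(u)$ onto the balls of radius $R$. Discard undefined or degenerate candidates. Evaluate $F$ at the others, and return the Gaussian with the largest value.

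Consider the point $\hat u$ from Theorem 1. The projection moves each block by at most $\sqrt{\varepsilon'}$ and does not increase the penalty. It moves $\theta$ by at most $K\sqrt{\varepsilon'}$, so $\theta$ stays in the ball where $\|\nabla G\|\le2K$. This candidate therefore has
$$F\ge\max F-\varepsilon'-2K^2\sqrt{\varepsilon'}\ge\max F-\varepsilon/2 .$$
This proves the oracle statement.

Now suppose only $\ell$ can be evaluated. Let $z=m+C^{1/2}\zeta$, and let $z'$ be an independent copy of $z$. Then
$$\big(\tilde\ell(z)-\tilde\ell(z')\big)\Big(C^{-1/2}\zeta,\ \tfrac12C^{-1/2}(\zeta\zeta^T-I)C^{-1/2}\Big)$$
is an unbiased estimate of $\nabla G(m,C)$. For $C\succeq\tau I$, its second moment is $\mathcal O(n^2\tau^{-2})(\mathbb E|\tilde\ell(z)|^4)^{1/2}$. Values of $G$ are estimated by sample means.

By (8), averages of $\mathcal O(n^2N^4/(\tau\varepsilon')^2)$ samples meet the noise hypothesis of Theorem 1. By **A1** and Chebyshev's inequality, $\mathcal O(N/\varepsilon^2)$ further samples per candidate estimate all final values within $\varepsilon/4$, with probability at least $0.9$. So (6) holds with probability at least $0.8$.

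The total cost is $\tau^{-2}\mathrm{poly}(Kn/\varepsilon)\,N^5$. Since $(\log(1/\varepsilon))^j\le j^j/\varepsilon$, this has the stated form after enlarging $K_0$. ∎

## C Proofs for Section 3.4

### C.1 Supporting results

In this appendix, $k$ and $D$ are free positive integers. Let $\mathcal S$ be the sphere of radius $\frac12$ in $\mathbb R^k$. For a polynomial $\varphi$, let $\|\varphi\|_1$ be the sum of the absolute values of its coefficients. For $z\in\mathbb R^n$, write $z'$ for its first $k$ coordinates.

**Lemma 6 (Embedding).** *Let $n\ge k$, $\mathbb P^*=\mathcal N(0,I)$, $r=\frac12$ and $\lambda\in[0,\frac12]$. Let $\varphi$ be a polynomial on $\mathbb R^k$ of degree at most $D$ with $\|\varphi\|_1\le1$. For $\eta\in(0,1)$ put*
$$\Gamma=(4D)^{4D},\qquad v=\Big(1+\frac1{2\sqrt k}\Big)^2,\qquad\psi=e^{-v\Delta/2}\varphi,\qquad\ell(z)=\|z'\|^2+\frac\eta{\Gamma^2}\psi(z'),$$
*where $\Delta$ is the Laplacian. Then **A1** holds with $B=30\sqrt k$. If $\mathcal N(\mu,\Lambda)$ satisfies (6) with $\varepsilon\le\eta^2/(60\sqrt k\,\Gamma^2)$, then any point $\bar\mu\in\mathcal S$ nearest to $\mu'$ has $\varphi(\bar\mu)\ge\max_{\mathcal S}\varphi-\eta$.*

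*Proof.* Write $z=\mu+(I+S)\zeta$ with $S=\Lambda^{1/2}-I$. The feasible set is $\|\mu\|,\|S\|\le\frac12$.

The Laplacian multiplies $\|\cdot\|_1$ by at most $D^2$, so $\|\psi\|_1\le3(2D)^D$. Each coordinate of $z$ has $L^p$ norm at most $2\sqrt p$. Hence each monomial of degree at most $D$ has $L^8$ norm at most $(6D)^D$. It follows that $\psi$ and $\|\nabla\psi\|$ have $L^8$ norm at most $\Gamma$. In particular, $\mathbb E\psi(z')$ is $\Gamma$-Lipschitz in $(\mu',S)$.

The variance of $\|z'\|^2$ is at most $13k$. By hypercontractivity for Gaussian quadratics, its centered $L^8$ norm is at most $7\sqrt{13k}$. The second term of $\ell$ adds at most $2$. This proves **A1**.

Let $I_k$ be the projection onto the first $k$ coordinates, and put $S_0=I_k/(2\sqrt k)$. The Lagrangian $\mathcal L_0$ of the loss $\|z'\|^2$ satisfies
$$\mathcal L_0\le k+2\operatorname{tr}(I_kS)+(1-\lambda)\big(\|\mu'\|^2+\|S\|^2\big).$$
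Equality holds when $\mu'\in\mathcal S$ and $S=S_0$. Call this value $\mathcal L_0^\sharp$. On the feasible set,
$$\|S-S_0\|^2\le2\langle S_0,S_0-S\rangle=\frac{\operatorname{tr}(I_k(S_0-S))}{\sqrt k},\qquad\|\mu'-\bar\mu\|^2\le\frac14-\|\mu'\|^2 .$$
So $\mathcal L_0\le\mathcal L_0^\sharp-t^2/2$, where $t^2=\|\mu'-\bar\mu\|^2+\|S-S_0\|^2$.

At $S=S_0$ we have $\mathbb E\psi(z')=(e^{v\Delta/2}\psi)(\mu')=\varphi(\mu')$. With $a=\eta/\Gamma^2$, it follows that $\max\mathcal L\ge\mathcal L_0^\sharp+a\max_{\mathcal S}\varphi$. On the other hand,
$$\mathcal L(\mu,\Lambda)\le\mathcal L_0^\sharp-\frac{t^2}2+a\varphi(\bar\mu)+a\Gamma t\le\mathcal L_0^\sharp+a\varphi(\bar\mu)+\frac{a\eta}2 .$$
Since $\varepsilon B\le a\eta/2$, the claim follows. ∎

The next lemma follows the argument of [2].

**Lemma 7 (Hidden index).** *Let $M\ge20$ and $h=20\sqrt{\log M}$. Let $b=\xi+he_J$, where $\xi\sim\mathcal N(0,I_M)$ and $J$ is an independent uniform index. Suppose a randomized procedure makes at most $T$ adaptive linear measurements of $b$. If it finds $J$ with probability at least $2/3$ whenever $\|\xi\|_\infty\le h/10$, then $T\ge M/h^2$.*

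*Proof.* The event $\|\xi\|_\infty\le h/10$ has probability at least $1-2/M$. So the overall success probability is at least $0.6$.

Suppose $T<M/h^2$, and fix the procedure's random seed. By Gram–Schmidt, we may assume that its measurement vectors $a_1,\dots,a_T$ are orthonormal. Let $P_j$ be the law of the answers given $J=j$, and let $P_0$ be their law when $b=\xi$. Given the past, the $t$-th answer has law $\mathcal N(h\langle a_t,e_j\rangle,1)$ under $P_j$ and $\mathcal N(0,1)$ under $P_0$. Hence
$$\frac1M\sum_j\mathrm{KL}(P_0\|P_j)=\frac{h^2}{2M}\,\mathbb E_0\sum_{t,j}\langle a_t,e_j\rangle^2=\frac{h^2T}{2M}<\frac12 .$$
By Pinsker's inequality, the success probability is at most $1/M+1/2<0.6$. This is a contradiction. ∎

### C.2 Proof of Theorem 3

(a) Put $k=\lfloor(\kappa/60)^2\rfloor$. Rescaling the loss and the penalty together, we may take $B=30\sqrt k$ and $\lambda=B/\kappa\le\frac12$. Set
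$$\nu=\lfloor(\log(1/\varepsilon))^{1/4}\rfloor\ge k,\qquad M=\nu^{k-1},\qquad D=2\lceil16\nu^2\log M\rceil .$$
A volume argument gives $M$ points, separated by $1/(2\nu)$, in the $(k-1)$-dimensional ball of radius $\frac12$. Lift them to points $x_1,\dots,x_M$ on a hemisphere of $\mathcal S$. Define
$$\varphi_j(x)=(1-\|x-x_j\|^2)^{D/2}.$$
On $\mathcal S$ we have $0\le\varphi_j\le1$ and $\varphi_j(x_j)=1$. Also $\varphi_j(x)\le1/M$ when $\|x-x_j\|\ge1/(4\nu)$. Hence $\sum_j\varphi_j\le2$ on $\mathcal S$.

Take $b$ from Lemma 7, and put $f=\sum_jb_j\varphi_j$. Suppose $\|\xi\|_\infty\le h/10$. Then $f(x_J)\ge4h/5$, while $f\le h/4$ at points of $\mathcal S$ at distance at least $1/(4\nu)$ from $x_J$. So any $h/2$-maximizer of $f$ on $\mathcal S$ determines $J$. Moreover, $\|f\|_1\le Z:=Mh(4k)^{D/2}$.

Apply Lemma 6 to $\varphi=f/Z$ with $\eta=h/(2Z)$. The accuracy $\varepsilon_0$ required there satisfies
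$$\log(1/\varepsilon_0)=\mathcal O(D\log D)=\mathcal O(\nu^3\log^2\nu)\le\nu^4\le\log(1/\varepsilon)$$
when $\kappa_0$ is large. Thus any output satisfying (6) determines $J$.

The loss is an affine function of $b$. Each oracle call is therefore equivalent to at most $3k^2$ linear measurements of $b$. Stop the algorithm at its worst-case budget and apply Lemma 7. The budget is at least $M/(3k^2h^2)\ge\nu^{k-5}$. Finally, $\kappa\log(1/\varepsilon)\le\nu^5$ for large $\kappa_0$, which proves (a).

(b) Take a 3-SAT formula with $k$ variables, padded so that $k$ is a perfect square. For a clause $Q$, let $e_{Q,i}=\pm1$ be the sign of its literal in the variable $i$. Define
$$f(x)=-\sum_Q\prod_{i\in Q}\big(1-2\sqrt k\,e_{Q,i}\,x_i\big)^2 .$$
A satisfying assignment in $\{\pm1\}^k$, divided by $2\sqrt k$, lies in $\mathcal S$ and gives $f=0$. Conversely, if $f(x)>-1$, then each clause has a literal with $e_{Q,i}x_i>0$. So the signs of $x$ satisfy the formula.

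Here $\deg f\le6$ and $\|f\|_1\le\mathrm{poly}(k)$. Apply Lemma 6 to $f/\|f\|_1$ with $\eta=1/(2\|f\|_1)$. For any $n\ge k$ and $\lambda\in[0,\frac12]$, this reduces the formula to (6) with $\varepsilon=1/\mathrm{poly}(k)$. The loss has rational coefficients of polynomial size.

Taking $n=k$ and $\lambda=\frac12$ gives $\kappa^2=3600k$, which proves the ETH claim. Taking $\lambda=0$ proves NP-hardness. Taking $n=2^{o(k)}$ gives the consequence for $\kappa^2\gg\log n$ stated in Section 1.1.

(c) Partition $[-1,1]$ into $M$ equal intervals $\mathcal I_j$, and let $\ell=\sum_jb_j\mathbf 1_{\mathcal I_j}/(2h)$. If $\|\xi\|_\infty\le h/10$, then $|\ell-\frac12\mathbf 1_{\mathcal I_J}|\le\frac1{20}$, and **A1** holds with $B=1$.

The penalty is at most $\frac1{20}$ on $\mathcal P_1$, and $\mathcal P_1$ contains Gaussians concentrated in $\mathcal I_J$. So (6) forces
$$\tfrac12\hat{\mathbb P}(\mathcal I_J)+\tfrac1{20}\ge\tfrac12-\tfrac3{20}.$$
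Thus $\hat{\mathbb P}(\mathcal I_J)\ge0.6$, which determines $J$. Each call gives three linear measurements of $b$. By Lemma 7, at least $M/(3h^2)$ calls are needed, and this tends to infinity with $M$. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4

(a) Run the ellipsoid method on $\mathcal W$. At a center $w_t\in\mathcal W$, compute $\mathbb P_t$ by an inner solve and cut with $\nabla_w\mathcal L(\mathbb P_t;w_t)$. Every point $w'\in\mathcal W$ removed by this cut satisfies
$$\Phi(w')\ge\mathcal L(\mathbb P_t;w')\ge\mathcal L(\mathbb P_t;w_t).$$
Let $w^\sharp$ minimize $\Phi$, and put $a=\min\{\frac12,\varepsilon B/\Omega\}$. After $\mathcal O(d^2\log(1/a))$ steps, the ellipsoid has volume less than $a^d\operatorname{vol}\mathcal W$. So some point of $(1-a)w^\sharp+a\mathcal W$ has been removed. Therefore
$$\min_t\mathcal L(\mathbb P_t;w_t)\le\Phi(w^\sharp)+\varepsilon B .$$
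The center attaining this minimum has $\Phi(w_t)\le\Phi(w^\sharp)+2\varepsilon B$.

(b) The minimizer of $M_w$ has norm at most $B_1/L$. On that ball, the loss $\ell+\langle\nabla_w\ell,v\rangle$ satisfies **A1** with the stated $B$, and $M_w$ has oscillation at most $2B$. Part (a) then gives the cost of one iteration.

The pairs $(\mathcal L(\pi;w),\nabla_w\mathcal L(\pi;w))$ form a compact convex subset of $\mathbb R^{1+d}$. The minimax theorem gives
$$\Delta(w):=\Phi(w)-\min_vM_w(v)=\min_\pi\Big[\Phi(w)-\mathcal L(\pi;w)+\frac{\|\nabla_w\mathcal L(\pi;w)\|^2}{2L}\Big].\tag{9}$$
By smoothness, $\Phi(w+v)\le M_w(v)$. An accepted update therefore decreases $\Phi$ by at least
$$\max\{2\eta,\ \Delta(w)-\eta\}\ge\Delta(w)/2 .$$
By convexity, $\Phi(w+tv)\le M_w(tv)\le\Phi(w)$ for $t\in[0,1]$. So the iterates stay in $U$. This proves the bound on the number of updates. At termination, $\Delta(w)\le4\eta+2\eta+\eta$, and (9) supplies $\pi$.

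(c) For any $w\in U$, let $\pi$ attain the minimum in (9). By **A2′**,
$$\Phi(w)-\inf_U\Phi\ \le\ \Phi(w)-\inf_U\mathcal L(\pi;\cdot)\ \le\ \Delta(w)+\frac{(2L\Delta(w))^{\beta/2}}{C_\beta}.$$
At termination, this gives the stated gap. For the errors $e_t=\Phi(w_t)-\inf_U\Phi$ of the iterates, it gives
$$e_{t+1}\le e_t-\min\Big\{\frac{e_t}4,\ \frac{(C_\beta e_t/2)^{2/\beta}}{4L}\Big\}.$$
Hence $e_t$ decays geometrically when $\beta=2$, and $e_t=\mathcal O(t^{-\beta/(2-\beta)})$ when $\beta<2$. After time $t$, at most $e_t/(2\eta)$ updates remain. Taking $t$ of order $\log(1/\eta)$ in the first case and $\eta^{-(2-\beta)/2}$ in the second completes the proof. ∎
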